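# Without Cross-World Independence, Bounding the Probability of Necessity in Causal Bayesian Networks Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal Bayesian network (CBN) predicts the result of every experiment, but leaves counterfactual probabilities undetermined. Galhotra and Halpern make them unique by assuming that all rows of the conditional probability tables act independently. We determine the computational cost of doing without such an assumption. Given a binary CBN, consider all functional causal models that agree with it under every intervention. The tight bounds on the probability of necessity over these models can be computed in exponential time. We show that it is EXP-hard to distinguish networks where every model gives a value near 1 from networks where some model gives a value near 0. This holds with strictly positive tables and at most two parents per variable. If deterministic rows are allowed, deciding whether the lower bound is exactly 0 is EXP-complete even at constant treewidth, where the Galhotra–Halpern value takes polynomial time. Unconditionally, neither problem has a polynomial-time algorithm.

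## 1 Introduction

Questions of attribution arise in law, in epidemiology, and in the explanation of automated decisions. A patient took a drug and fell ill. How likely is it that she would have stayed well without it? Pearl (2000) calls this quantity the *probability of necessity* (PN). Tian and Pearl (2000) showed that observations of treatment and outcome, together with experiments on the treatment, confine PN to an interval with simple endpoints.

Suppose that we know much more, namely a complete causal Bayesian network with no hidden variables. We can then predict every experiment on every set of variables. PN is still not determined, because it compares two worlds that no experiment realizes together.

Galhotra and Halpern (2024) resolve this by assuming that the responses of different variables, and the responses of one variable to different settings of its parents, are mutually independent. Every counterfactual formula then has a unique probability. They stress that the assumption is not always appropriate, and that without it one gets a range of values. A user of their semantics would therefore like to know how much of an answer comes from the experiments and how much from the assumption.

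We show that this question is provably intractable. We consider the range of PN over all causal models that agree with a binary CBN under every intervention. These are the single-world models of Robins (1986); see also Robins and Richardson (2011). The range can be computed in exponential time, and we prove two hardness results.

* **Approximation is EXP-hard.** We construct networks where the Galhotra–Halpern value of PN is close to 1. It is EXP-hard to tell whether every model gives a value close to 1 or some model gives a value close to 0. The tables are strictly positive and each variable has at most two parents.
* **Constant treewidth does not help for exact bounds.** Deciding whether some model gives PN $=0$ is EXP-complete on networks of constant treewidth, with deterministic rows allowed. On these networks the Galhotra–Halpern value can be computed in polynomial time.

Balke and Pearl (1994) introduced linear programming over response functions as a way to compute bounds, and Zhang, Tian, and Bareinboim (2022) gave polynomial programs for general diagrams. Zaffalon et al. (2023) proved NP-hardness of bounding when the structural equations are given and the exogenous variables are independent. Han, Chen, and Darwiche (2022) showed that in a fully specified causal model, two-world queries remain tractable at bounded treewidth. Completeness results for NEXP are known for satisfiability in causal languages with summation operators (Dörfler et al. 2024; Bläser et al. 2025). There the input is a formula that can describe exponentially long sums. Our input is an ordinary network, and our query is always PN.

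The main obstacle is that PN compares the two worlds through a single bit. A reduction cannot simply evaluate a circuit on both worlds at once, and each of our theorems needs its own way around this.

Section 2 fixes the formalism, and Section 3 states the problem and the results. Sections 4 and 5 prove hardness of approximation. Section 6 treats constant treewidth.

## 2 Causal models and CBNs

All variables of a CBN are binary in this paper, and any of them may be intervened on. A CBN $M$ consists of a dag and a conditional probability table (cpt) for each variable. The cpts are listed in full and have rational entries. Treewidth refers to the moral graph.

A *row* is a variable together with a setting of its parents. A *state* assigns a value to every variable. A state *consults* one row of each variable, namely the row given by the values of that variable's parents.

In a functional causal model with the same parents as $M$, each context determines a response for every row (Balke and Pearl 1994). The responses determine a state under every intervention, and hence the truth of every formula such as $[X\leftarrow 0](Y=0)$. We therefore identify a *causal model* with a probability distribution $Q$ on assignments of bits to rows. When $X=1\wedge Y=1$ has positive probability,

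$$\mathrm{PN}(Q)=Q\big([X\leftarrow0](Y=0)\mid X=1\wedge Y=1\big).$$

The probability of sufficiency is obtained by exchanging 0 and 1, so our results apply to it as well.

## 3 Bounding counterfactuals in CBNs

### 3.1 The problem

Galhotra and Halpern call $Q$ *compatible* with $M$ if each row has the distribution given by its cpt. They call it *i-compatible* if the rows are also mutually independent. A compatible model need not reproduce even the observational distribution of $M$. The models that no experiment can tell apart from $M$ lie between these two classes.

Call $Q$ *e-compatible* with $M$ if $Q$ and $M$ give the same distribution on states under every intervention, including the empty one.

**Lemma 3.1.** *$Q$ is e-compatible with $M$ iff it is compatible with $M$ and, for every state, the rows consulted by that state are mutually independent.*

**Proof.** Fix a state $v$ and a set $S$ of variables. Intervene to give the variables outside $S$ their values in $v$. The resulting state is $v$ iff, for each variable in $S$, the row consulted by $v$ responds with that variable's value in $v$. The CBN gives this event the product of the corresponding cpt entries. Equality for every $S$ says that these events are independent and have the right probabilities. Since the rows are binary, this is the stated condition. ∎

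This condition defines the FFRCISTG model of Robins (1986).

**Example 3.2.** A *pair network* has a fair root $X$, deterministic copies $X_e$ of $X$, and for each $e$ a child $A_e$ of $X_e$ whose two rows are both fair. All other variables are deterministic gates. Write $A_e^0,A_e^1$ for the responses of the two rows of $A_e$.

Call a distribution on the pairs $(A_e^0,A_e^1)$ *feasible* if every selection of one bit from each pair is uniformly distributed. By Lemma 3.1, in every e-compatible model the distribution of the pairs given $X=1$ is feasible. Conversely, a feasible distribution together with an independent $X$ gives an e-compatible model.

Take two pairs. Suppose $Y$ copies $A_1$ when $X=0$ and copies $A_2$ when $X=1$. The Tian–Pearl bounds are $[0,1]$, but feasibility makes $A_1^0$ and $A_2^1$ independent, so PN $=1/2$.

Now let $Y=A_1\oplus A_2$. The i-compatible value is again $1/2$. But we may take $A_e^1=A_e^0\oplus d$, where $A_1^0,A_2^0,d$ are independent fair bits. This distribution is feasible, although the two mechanisms are dependent, and it gives PN $=0$.

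### 3.2 The complexity of the bounds

Let $\underline{\mathrm{PN}}(M)$ and $\overline{\mathrm{PN}}(M)$ be the minimum and maximum of PN over the e-compatible models.

**Proposition 3.3.** *Both bounds can be computed in exponential time. On networks of bounded treewidth, the i-compatible value of PN can be computed in polynomial time.*

**Proof.** There are exponentially many assignments to rows, and e-compatibility consists of exponentially many linear equations in their probabilities. The denominator of PN is fixed by $M$. So each bound is the value of a linear program of exponential size.

For the second claim, record for each variable its actual value and its value under $X\leftarrow0$. In the i-compatible model these pairs form a Bayesian network on the same dag. A variable other than $X$ makes one draw if its parents agree in the two worlds, and two independent draws otherwise. Variable elimination now applies. ∎

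**Theorem 3.4.** *For every language $\mathcal L\in\mathrm{EXP}$ there is a polynomial-time map from strings $w$ of length $n\geq1$ to CBNs $M_w$, with at most two parents per variable and all cpt entries in $(0,1)$, such that:*

*(a) the i-compatible value of PN is at least $1-2^{-n}$;*

*(b) if $w\notin\mathcal L$, then $\underline{\mathrm{PN}}(M_w)\ge1-2^{-n}$;*

*(c) if $w\in\mathcal L$, then $\underline{\mathrm{PN}}(M_w)\le2^{-n}$.*

*There is also such a map with PN replaced by $1-\mathrm{PN}$, and so $\underline{\mathrm{PN}}$ by $1-\overline{\mathrm{PN}}$.*

**Theorem 3.5.** *There is a constant $k_0$ such that deciding whether $\underline{\mathrm{PN}}(M)=0$ is EXP-complete for CBNs of treewidth at most $k_0$, with cpt entries in $[0,1]$.*

**Corollary 3.6.** *Fix $c<1/2$. Approximating either bound within additive error $c$ is EXP-hard. There is an $\epsilon>0$ such that neither this problem nor that of Theorem 3.5 has a deterministic algorithm running in time $O(2^{s^\epsilon})$ on networks of size $s$.*

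**Proof.** For large $n$, such an approximation separates (b) from (c). By the time hierarchy theorem, some language in EXP cannot be decided in time $O(2^n)$. Apply the reductions to it. ∎

### 3.3 Discussion

The cheapest way to defend a conclusion drawn under independence would be to show that it holds without independence. Theorem 3.4 says that no efficient general procedure can check this, even for the conclusion that causation is more probable than not. Unless NP $=$ EXP, true conclusions of this kind do not always have polynomial-size proofs in any sound, efficiently checkable calculus.

The results have limits. Both are worst-case statements about models that match the experiments exactly. They do not concern the narrower class in which the mechanisms of different variables are assumed independent. In Theorem 3.4 the event $X=1\wedge Y=1$ is exponentially unlikely and the treewidth is unbounded. In Theorem 3.5 we give no lower bound on a nonzero value of $\underline{\mathrm{PN}}$. We do not settle approximation at bounded treewidth.

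## 4 Converting a computation to a counterfactual event

We first allow an event that reads both bits of every pair. Section 5 removes this freedom.

**Theorem 4.1.** *Let $\mathcal L\in\mathrm{EXP}$. From $w$ one can compute in polynomial time a circuit $\psi$ on a system of pairs, and a number $\eta\le1/2$ with $1/\eta$ polynomially bounded, such that:*

*(a) $\Pr(\psi)\le1/2$ under the uniform distribution;*

*(b) if $w\notin\mathcal L$, every feasible distribution has $\Pr(\psi)\le1-\eta$;*

*(c) if $w\in\mathcal L$, some feasible distribution has $\Pr(\psi)=1$.*

We reduce from one-round multi-prover proofs. A verifier tosses coins $r$, sends a question $G_j(r)$ to each prover $j\le k$, and accepts or rejects given $r$ and the answers $a=(a_1,\dots,a_k)$. A *strategy* gives a distribution on answers for every tuple of questions. It is *no-signaling* if the joint distribution of the answers of each set of provers depends only on the questions to that set.

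**Theorem 4.2** (Kalai, Raz, and Rothblum 2014). *Every $\mathcal L\in\mathrm{EXP}$ has such a proof system, with a polynomial-time verifier and polynomially many provers, with the following properties. If $w\in\mathcal L$, there are answer functions $a_j(q_j)$ that the verifier always accepts. If $w\notin\mathcal L$, every no-signaling strategy is accepted with probability at most $1/2$.*

Kalai, Raz, and Regev (2016) used this theorem to show that linear programs over a fixed polytope are hard to approximate. Our task is to express the no-signaling constraints using feasibility alone.

### 4.1 Cells

Let $y=(q,d)$, where $q\in\mathbb F_2^m$ and $d$ is a bit string divided into *cells*. We call the positions $u\in[m]$ *players*. Each cell is owned by a player, each player owns at least one cell, and some pairs of distinct cells are declared to *conflict*.

For nonzero $\xi\in\mathbb F_2^m$, a set $I$ of cells is *$\xi$-readable* if no two of its cells conflict and their owners all lie in $\operatorname{supp}\xi$. A distribution of $y$ is *admissible* if $\xi\cdot q$ is uniform and independent of $d_I$ whenever $I$ is $\xi$-readable.

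The next lemma extends a parity identity familiar from multipartite Bell inequalities (Werner and Wolf 2001).

**Lemma 4.3.** *One can construct in polynomial time a system of pairs and an $\mathbb F_2$-linear map from the pairs to $y$ under which the images of the feasible distributions are exactly the admissible ones.*

**Proof.** Write $\mathbf 1_v$ for the unit vector at coordinate $v$ of $y$. Each pair $e$ will carry two vectors $(c_e^0,c_e^1)$.

* For each bit $v$ of a cell owned by $u$, create a pair carrying $(\mathbf 1_v,\mathbf 1_v+\mathbf 1_u)$.
* For any two bits $v,v'$ of conflicting cells, create a pair carrying $(\mathbf 1_v,\mathbf 1_{v'})$.

Put $y=\sum_e(A_e^0c_e^0+A_e^1c_e^1)$. This map is onto.

A distribution on pairs is feasible iff every nonempty parity that uses at most one bit of each pair is unbiased. Written in terms of the pairs, $\xi\cdot q+\tau\cdot d$ uses both bits of a pair of the first kind iff $\tau_v=1$ and $\xi_u=0$. It uses both bits of a pair of the second kind iff $\tau_v=\tau_{v'}=1$. So the parities of $y$ that feasibility requires to be unbiased are those with $\xi\neq0$ and $\tau$ supported in a $\xi$-readable set. These are all unbiased iff the distribution of $y$ is admissible.

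Conversely, draw $y$ from an admissible distribution, and then draw the pairs uniformly from the preimage of $y$. Each required parity is either a parity of $y$, and so is unbiased, or is unbiased on every preimage. ∎

### 4.2 Encoding the provers

The encoding uses secret sharing (Shamir 1979), in the spirit of non-interactive secure computation (Ishai et al. 2011). Its linear test follows Ames et al. (2017), and its quadratic test follows Dittmer, Ishai, and Ostrovsky (2021). We prove all the properties that we need.

Let $q=(r,q_1,\dots,q_k)$ consist of arbitrary coins and questions, each a nonempty string of fixed length. Let $m\ge2$ be the total length. Let $\Pi(q,a)$ be a circuit that outputs 1 unless $q_j=G_j(r)$ for all $j$ and the verifier rejects $(r,a)$.

A *secret* is a vector $z=(z_1,\dots,z_m)$ over a field of characteristic 2. The *main* coordinates of $z_u$ are:

* a flag;
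* a claimed value for the $u$th bit of $q$;
* an additive share of $a_j$, if $u$ is a position of $q_j$;
* an additive share of each gate of $\Pi$.

The first three items form the *message* $x_u$. From now on $q_u$, for a player $u$, denotes the $u$th bit of $q$.

Choose equations $P_c(z)=0$ of degree at most 2, with coefficients in $\mathbb F_2$, saying the following. All main coordinates are bits, and the sums of the gate shares form a computation of $\Pi$ with output 1, on the claimed bits and the summed answer shares.

Each $z_u$ also has one *auxiliary* coordinate for each equation $c$. Let $\Lambda_c(z)$ be the sum of these $m$ coordinates.

Let $K$ be the number of bits in $(q,x)$, and set

$$\eta=\frac1{20m^2},\quad \delta=\eta2^{-K},\quad D=\Big\lceil4m\ln\frac{2m}\delta\Big\rceil,\quad N=4m^2D,\quad t=N-\frac Nm .$$

Let $\mathbb F$ be the field of size $2^\lambda$, where $\lambda=mN+\lceil\log_2(2(m+2)/\delta)\rceil$. Fix a basis $\omega_1,\dots,\omega_\lambda$ over $\mathbb F_2$, and write $h=\sum_bh_b\omega_b$ for $h\in\mathbb F$. Fix a set $S$ of $N$ nonzero field elements, called *points*.

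Let $P_c^*$ be the quadratic form with $P_c^*(z,1)=P_c(z)$. Call a vector $e$ *$h$-valid* if $P_c^*(e,h)=\Lambda_c(e)$ for all $c$. For any vectors $z,\gamma$,

$$P_c^*(\gamma+hz,h)=h^2P_c(z)+h\alpha_c+\beta_c, \tag{1}$$

where $\alpha_c,\beta_c$ depend only on the main coordinates of $z$ and $\gamma$. Call $(z,\gamma)$ *correct* if $P_c(z)=0$, $\Lambda_c(z)=\alpha_c$, and $\Lambda_c(\gamma)=\beta_c$ for all $c$. In that case $\gamma+hz$ is $h$-valid for every $h$.

In the rest of this section, a *polynomial* is a vector-valued polynomial in one variable over $\mathbb F$ of degree at most $t$. To encode $(z,\gamma)$, choose polynomials $f,\rho_1,\dots,\rho_\lambda$ with $f(0)=z$ and $g(0)=\gamma$, where $g=\sum_b\rho_b$. Write $f_j$ for the part of $f$ that belongs to player $j$. Player $u$ owns the following cells.

* For each $s\in S$, a *share cell* $(u,s)$ contains $(f_j(s),g_j(s))_{j\ne u}$.
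* For each $b\le\lambda$ and $\sigma\in\{0,1\}$, a *check cell* $(u,b,\sigma)$ contains the coefficients of $\rho_b+\sigma\omega_bf$.

Distinct share cells at the same point conflict. The cells $(u,b,0)$ and $(v,b,1)$ conflict for all $u,v$, including $u=v$.

Player $u$ is *truthful* if its flag is 1 and its claim equals $q_u$. Call $y=(q,d)$ *honest* if $d$ encodes a correct pair in which all players are truthful. This can be tested in polynomial time, since the check cells reveal $f$ and the $\rho_b$. Let $\psi$ compute $y$ as in Lemma 4.3 and test whether it is honest.

Honesty requires the cells $(1,1,0)$ and $(2,1,0)$ to be equal. Since $y$ is uniform when the pairs are, part (a) of Theorem 4.1 follows.

### 4.3 Proof of Theorem 4.1(c)

Draw $q$ uniformly and use the answer functions of Theorem 4.2, so that $\Pi(q,a)=1$. Make all players truthful, and split the answers and gate values into uniformly random additive shares over $\mathbb F_2$. Draw the main coordinates of $\gamma$ uniformly. Draw the auxiliary coordinates of $z$ and $\gamma$ uniformly subject to correctness. Finally, draw the polynomials uniformly subject to $f(0)=z$ and $g(0)=\gamma$.

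The resulting $y$ is honest. By Lemma 4.3 it remains to prove that its distribution is admissible.

First, for every player $u$ and every fixed $h$,

$$q_u\ \text{ is independent of }\ (q_{-u},\,z_{-u},\,\gamma_{-u},\,\gamma_u+hz_u). \tag{2}$$

Indeed, $z_{-u}$ lacks one share of each gate, and one share of the only answer that can depend on $q_u$. So $q_{-u}$ and the main coordinates of $z_{-u}$ are jointly independent of $q_u$. The main coordinates of $\gamma_{-u}$ and of $\gamma_u+hz_u$ are uniform given $q$ and the main coordinates of $z$. The auxiliary coordinates of $z_{-u}$ and $\gamma_{-u}$ are uniform given all of these. The auxiliary coordinates of $\gamma_u+hz_u$ are then determined by $h$-validity.

Now let $I$ be $\xi$-readable. There is an $h$ such that all check cells in $I$ have the form $(v,b,h_b)$. Assign each point $s$ to the owner of the share cell that $I$ contains at $s$. If there is no such cell, assign $s$ to any player in $\operatorname{supp}\xi$. Some $u\in\operatorname{supp}\xi$ receives at least $N/m$ points. Hence $I$ reveals $(f_u,g_u)$ at no more than $t$ points.

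Condition on $(q,z,\gamma)$. The revealed values of $f_u$ are uniform. Given $f_u$, the polynomials $\rho_{b,u}+h_b\omega_bf_u$ are uniform subject to their sum having value $\gamma_u+hz_u$ at 0. Their sum is $g_u+hf_u$, so the revealed values of $g_u$ add nothing. The polynomials of the other players are drawn independently, using only $(z_{-u},\gamma_{-u})$.

Thus the conditional distribution of $d_I$ depends only on the tuple in (2). So $q_u$ is uniform and independent of $(q_{-u},d_I)$. Since $\xi_u=1$, the same is true of $\xi\cdot q$. ∎

### 4.4 Proof of Theorem 4.1(b)

We decode every $y$, honest or not, into a nonnegative measure $\nu_y$ on pairs $(q',x)$. We then show that averaging over $y$ gives a nearly no-signaling measure.

**The tests.** Fix $y$. Choose $h\in\mathbb F$ uniformly. Independently, choose uniformly random disjoint sets $S_1,\dots,S_m\subseteq S$ of size $D$.

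For each player $u$, let $e^u$ be the sum over $b$ of the polynomials in the cells $(u,b,h_b)$. A share cell $(u,s)$ with contents $(\varphi_j,\pi_j)_{j\neq u}$ is *good* if $\pi_j+h\varphi_j=e_j^u(s)$ for all $j\ne u$. Player $u$ *passes* if $e^u(0)$ is $h$-valid and $(u,s)$ is good for all $s\in S_u$. Divide the passing players into *classes* according to the value of $e^u$.

For a set $\Gamma$ of share cells, let $\Gamma_j$ consist of the cells in $\Gamma$ not owned by $j$. Call the random choices *lucky* if the following hold.

1. Every passing player has at most $N/(4m)$ share cells that are not good.
2. For all $\Gamma$ and $j$, if the values $\pi_j+h\varphi_j$ on $\Gamma_j$ agree with a single polynomial, then so do the values $\varphi_j$, and hence the values $\pi_j$.
3. Suppose that for every $j$ the values $\varphi_j$ and $\pi_j$ on $\Gamma_j$ agree with unique polynomials $f_j$ and $g_j$. If $g(0)+hf(0)$ is $h$-valid, then $P_c(f(0))=0$ for all $c$. This is required for every such $\Gamma$.

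Condition 1 fails with probability at most $m(1-1/(4m))^D\le\delta/2$.

In condition 2, the value lists that agree with a polynomial form a linear subspace. If $\varphi_j$ lies outside it, then $\pi_j+h\varphi_j$ lies in it for at most one $h$. In condition 3, if some $P_c(f(0))\neq0$, then by (1) at most two values of $h$ give validity. There are $2^{mN}$ sets $\Gamma$, so conditions 2 and 3 exclude at most $(m+2)2^{mN}$ values of $h$. The choices are therefore lucky with probability at least $1-\delta$.

**Decoding.** Suppose the choices are lucky, and let $J$ be a class with common polynomial $e$. Let $\Gamma$ consist of the good share cells of its members. Unless $J=\{j\}$, conditions 1 and 2 give unique polynomials $f_j,g_j$ on $\Gamma_j$, and $g_j+hf_j=e_j$. Let $x_j^J$ be the message part of $f_j(0)$. If that part is not a string of bits, or if $J=\{j\}$, let $x_j^J=0$.

Associate with $J$ the following distribution of $(q',x)$. We set $x=x^J$, and $q'$ agrees with $q$ on $J$ and is uniform elsewhere. Define $\nu_y$ by summing these distributions over the classes and averaging over the random choices. Unlucky choices contribute zero. This measure has three properties.

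* Its total mass is at most $m$.
* If $y$ is honest, it is a unit mass at a point where all players are truthful. Indeed, all choices are then lucky, and all players form one class.
* At any point of its support where all players are truthful with respect to $q'$, we have $\Pi(q',a)=1$, where $a$ is obtained by summing the answer shares. Indeed, the flags rule out a singleton class, so condition 3 applies.

**Approximate no-signaling.** Let $y$ have an admissible distribution, and let $\nu=\mathbb E\,\nu_y$. Write

$$\hat\nu(\xi,\tau)=\sum_{q',x}(-1)^{\xi\cdot q'+\tau\cdot x}\,\nu(q',x).$$

Call $(\xi,\tau)$ *signaling* if, for some player $u$, we have $\xi_u=1$ and $\tau$ vanishes on $x_u$. We claim that $|\hat\nu(\xi,\tau)|\le\delta$ in this case.

A class $J$ contributes $(-1)^{\xi\cdot q+\tau\cdot x^J}$ if $\operatorname{supp}\xi\subseteq J$, and zero otherwise. Fix the random choices, and let $I$ consist of

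* the cells $(v,b,h_b)$ and $(v,s)$, for $v\in\operatorname{supp}\xi$, all $b$, and $s\in S_v$;
* the cells $(u,s)$ with $s\notin S_1\cup\dots\cup S_m$.

This set is $\xi$-readable, and $d_I$ determines whether $\operatorname{supp}\xi$ lies in one class $J$. If it does and the choices are lucky, then $I$ contains at least $N-mD-N/(4m)>t$ good cells of $u$. These can be recognized from $d_I$, and interpolating them gives $x_j^J$ for every $j\ne u$.

So there is a function $R(d_I)\in\{0,\pm1\}$ such that, whenever the choices are lucky for $y$, the total contribution is $(-1)^{\xi\cdot q}R(d_I)$. By admissibility this expression has mean zero for each fixed choice. Each $y$ is unlucky with probability at most $\delta$, which proves the claim.

**Exact no-signaling.** Set the signaling Fourier coefficients of $\nu$ to zero. This changes the mass of each point by at most $\delta$. Then add $\delta$ to the mass of each point, and call the result $\nu'$. Pointwise, $0\le\nu'-\nu\le2\delta$, and the total added mass is $2^K\delta=\eta$.

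After $\nu'$ is normalized, $q'$ is uniform, and the conditional distribution of $x_{-u}$ given $q'$ does not depend on $q'_u$. Hence the messages of any set of players depend only on those players' bits. Summing the answer shares therefore gives a no-signaling strategy for the provers.

**Acceptance.** Suppose that $\Pr(\psi)>1-\eta$. Then $\nu'$ has mass at least $1/2$. It gives mass at most $m\eta+\eta$ to the event that a given player $u$ is untruthful. After normalization this event has probability at most $4m\eta$.

Its conditional probability given $q'$ depends only on the single bit $q'_u$. It is thus at most $8m\eta$ for *every* $q'$, including the rare strings $(r,G_1(r),\dots,G_k(r))$. At each $q'$, the measure $\nu'-\nu$ accounts for at most a fraction $4\eta$ of the mass.

Consequently, for every $q'$, the circuit $\Pi$ outputs 0 with conditional probability at most $8m^2\eta+4\eta<1/2$. The verifier accepts with probability greater than $1/2$, so $w\in\mathcal L$. ∎

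## 5 Converting a counterfactual event to a probability of necessity

We remove the dependence of $\psi$ on both worlds in two steps. The first replaces $\psi$ by the product of two numbers, one computed in each world. The second replaces that product by a conditional probability, and also amplifies the gap.

A *character* is $-1$ raised to a nonempty parity. Under a feasible distribution, a character that uses at most one bit of each pair has mean zero.

**Lemma 5.1.** *Given a circuit $\psi$ on a system of pairs, one can compute in polynomial time a larger system, functions $\phi_0(A^0)$ and $\phi_1(A^1)$, and rationals $\theta$ and $\kappa\in(0,1]$ with $1/\kappa$ polynomially bounded, such that:*

*(a) each $\phi_i$ is an explicit linear combination of characters, and $|\phi_i|\le1$;*

*(b) every feasible distribution satisfies $\mathbb E\,\phi_0\phi_1\le\theta-\kappa\Pr(\neg\psi)$;*

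*(c) every feasible distribution on the original pairs with $\Pr(\psi)=1$ extends to a feasible distribution with $\mathbb E\,\phi_0\phi_1=\theta$.*

**Proof.** Express $\psi$ by clauses of size at most 3, using a variable for each input bit and each gate. If $V$ is the number of violated clauses, then

$$8V=c_0-\sum_{i=1}^kc_i\chi_i .$$

Here $c_0\ge0$, each $c_i$ is $\pm1$, and the $\chi_i$ are characters of the variables, listed with repetition.

Add a new pair for each occurrence of a variable in some $\chi_i$. The *value* of a new pair is the sum of its two bits modulo 2. Arrange the new pairs of each variable in a chain, with a *link* requiring consecutive values to be equal. If the variable is a bit of an original pair, add a link requiring the first value to equal that bit.

Each link $l$ can be written as $Z_l^0=Z_l^1$, where $Z_l^0$ is a character of $A^0$ and $Z_l^1$ is a character of $A^1$. With pairs as vertices, the links form disjoint paths. Color the links 1 and 2 so that links of the same color share no pair. For $\sigma\in\{0,1\}$ and $j\in\{1,2\}$, let $S_j^\sigma$ be the sum of $Z_l^\sigma$ over the links of color $j$.

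Evaluated on the values of its own new pairs, $\chi_i$ factors as $\chi_i^0(A^0)\chi_i^1(A^1)$. Put

$$S_3^0=\sum_ic_i\chi_i^0,\qquad S_3^1=\sum_i\chi_i^1,\qquad \Xi=\sum_ic_i\chi_i^0\chi_i^1,\qquad \Delta_j=S_j^0-S_j^1 .$$

In each $\Delta_j$, the terms for different links or different indices $i$ involve disjoint pairs. Their products therefore have mean zero under every feasible distribution. If $B$ is the number of broken links, then

$$\mathbb E(\Delta_1^2+\Delta_2^2)=4\,\mathbb EB,\qquad \mathbb E\Delta_3^2=2k-2\,\mathbb E\,\Xi. \tag{3}$$

Let $H\ge1$ bound both $k$ and the number of links. Put $W=8H^2$ and $\tilde\phi_\sigma=W^2S_1^\sigma+WS_2^\sigma+S_3^\sigma$. Each $\Delta_j$ is an even integer with $|\Delta_j|\le2H$. So $|\tilde\phi_0-\tilde\phi_1|\ge W$ unless $\Delta_1=\Delta_2=0$. In either case,

$$(\tilde\phi_0-\tilde\phi_1)^2\ge\Delta_3^2+H(\Delta_1^2+\Delta_2^2).$$

If $B=0$, then $\Xi=c_0-8V$, and $V\geq1$ when $\psi$ is false. If $B\ge1$, then $4HB-2\Xi\ge2$. In both cases $4HB-2\Xi\ge-2c_0+2\cdot\mathbf 1[\neg\psi]$. With (3), this gives

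$$\mathbb E(\tilde\phi_0-\tilde\phi_1)^2\ge2k-2c_0+2\Pr(\neg\psi). \tag{4}$$

Suppose that $\Pr(\psi)=1$. Give each new pair its intended value, with a fresh uniform first bit. The distribution remains feasible, and (4) holds with equality.

Finally, $\mathbb E\tilde\phi_0^2$ and $\mathbb E\tilde\phi_1^2$ are the same for all feasible distributions, and can be computed by orthogonality of characters. Expand the square in (4), and set $\phi_\sigma=\tilde\phi_\sigma/(3HW^2)$ and $\kappa=(3HW^2)^{-2}$. ∎

We will take many copies of this system. A feasible distribution may correlate the copies, but the next lemma shows that this does not increase exponential moments.

**Lemma 5.2.** *Let $g\ge0$ be a function of a system of pairs, with $\mathbb Eg\le v$ for every feasible distribution. On $T$ disjoint copies of the system, every feasible distribution satisfies $\mathbb E\prod_{i\le T}g(\text{copy }i)\le v^T$.*

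**Proof.** By linear programming duality, there is a function $p\ge g$ whose uniform mean is at most $v$, and which is a sum of functions that each read one bit of every pair. Since $g\geq 0$, the product of $p$ over the copies dominates the product of $g$. This product is again a sum of functions that read one bit of every pair. So its mean under any feasible distribution equals its uniform mean, which is at most $v^T$. ∎

**Proof of Theorem 3.4.** Apply Theorem 4.1 and Lemma 5.1. Put $\varepsilon=\kappa\eta/2$ and $\rho=\theta-\varepsilon$.

If $w\in\mathcal L$, some feasible distribution has $\mathbb E\phi_0\phi_1=\rho+\varepsilon$. If $w\notin\mathcal L$, all have $\mathbb E\phi_0\phi_1\le\rho-\varepsilon$. The uniform distribution satisfies this last inequality in either case.

Let $s=\mathbb E\phi_1^2$, $\alpha=\varepsilon^2/44$, $\beta=\varepsilon\alpha$, and $T=\lceil4n/\alpha^4\rceil$. Take $T$ copies of the system, and let $\Phi_\sigma$ be the sum of $\phi_\sigma$ over the copies. Define one event in each world:

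$$C_1=\{\Phi_1\ge T(\alpha s-\alpha^2)\},\qquad C_0=\{\Phi_0\ge T\alpha\rho\}.$$

*The probability of $C_1$.* This is the same under every feasible distribution, since $A^1$ is uniform. Tilt each copy of $A^1$ by the density $1+\alpha\phi_1$, so that $\phi_1$ has mean $\alpha s$ and $\phi_1^2$ has mean at least $s-\alpha$. By Chebyshev's inequality, with tilted probability at least $1/2$ we have both

$$|\Phi_1-T\alpha s|\le T\alpha^2\qquad\text{and}\qquad\sum\phi_1^2\ge T(s-\alpha-\alpha^2).$$

This event implies $C_1$. Since $\log(1+x)\le x-x^2/2+x^3/3$, the logarithm of the total density on this event is at most $T(\alpha^2s/2+2\alpha^3)$. Therefore

$$\Pr(C_1)\ge\tfrac12\exp\big(-T(\alpha^2s/2+2\alpha^3)\big). \tag{5}$$

*The joint probabilities.* We use $e^x\le1+x+x^2/2+|x|^3$ for $|x|\le1$. For any feasible distribution on one copy,

$$\mathbb E\,e^{\alpha\phi_1\pm\beta\phi_0}\le\exp\Big(\frac{\alpha^2s+\beta^2}2\pm\alpha\beta\,\mathbb E\phi_0\phi_1+8\alpha^3\Big). \tag{6}$$

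Suppose that $w\notin\mathcal L$. On $C_1\cap C_0$ we have $\alpha\Phi_1+\beta\Phi_0\ge T(\alpha^2s-\alpha^3+\alpha\beta\rho)$. By Markov's inequality, Lemma 5.2, and (6), every feasible distribution satisfies

$$\Pr(C_1\cap C_0)\le\exp\big(-T(\alpha^2s/2+\alpha^2\varepsilon^2/2-9\alpha^3)\big).$$

Dividing by (5) gives

$$\Pr(C_0\mid C_1)\le2e^{-11T\alpha^3}\le2^{-n-1}.$$

For the uniform distribution the copies are independent, so the same bound holds whether or not $w\in\mathcal L$.

Suppose that $w\in\mathcal L$. Take independent copies of a distribution with $\mathbb E\phi_0\phi_1=\rho+\varepsilon$. The same calculation with the minus sign in (6) gives $\Pr(\neg C_0\mid C_1)\le2^{-n-1}$.

*The network.* Build the pair network of Example 3.2, using gates with at most two inputs. Let $Y$ indicate $C_1$ when $X=1$ and indicate $C_0$ when $X=0$. Then PN $=1-\Pr(C_0\mid C_1)$, where the pairs are distributed as they are given $X=1$. The i-compatible model corresponds to the uniform distribution. This proves (a)–(c) with error $2^{-n-1}$.

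Let $R$ be the number of rows, so that $\Pr(X=1\wedge Y=1)\ge2^{-R}$. Replace the cpt entries 0 and 1 by $\zeta$ and $1-\zeta$, where $\zeta=2^{-n-R-4}/R$. In any e-compatible model of the new network, the pairs are still feasible given $X=1$. Conversely, every feasible distribution still occurs, since we may draw the other rows independently. The modified rows all keep their old responses except with probability at most $R\zeta$. So PN differs from $1-\Pr(C_0\mid C_1)$ by at most $2^{-n-1}$.

For the last sentence of the theorem, let $Y$ indicate $\neg C_0$ when $X=0$. ∎

## 6 Computing bounds at constant treewidth

The networks above have large treewidth, so Theorem 3.5 needs a different construction. We encode a computation as a transportation problem with capacities, in the spirit of De Loera and Onn (2006). We then show that agreement of the two worlds on one bit can enforce the entire problem. Notation in this section is independent of Sections 4 and 5.

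### 6.1 Boards

Let $Z=\{1,\dots,L\}$ be identified with the binary strings of some polynomial length. We call its elements *names*.

A relation of fixed arity on names is *narrow* if it is decided by a layered branching program of constant width, constructible in polynomial time, whose $i$th layer reads the $i$th bit of each argument. Equality, order, equality to a given name, and the step relation of a fixed Turing machine are narrow. Narrow relations are closed under Boolean operations and quantification, by the product and subset constructions. So any relation defined from them by a fixed first-order formula is narrow, as with automatic structures (Khoussainov and Nerode 1995).

A *tile* consists of labels $a_0,a_1,b_0,b_1\in Z\cup\{*\}$. At setting $x\in[0,1]$, it puts load $x$ on each of the squares $(a_0,b_0)$ and $(a_1,b_1)$. It puts load $1-x$ on each of $(a_0,b_1)$ and $(a_1,b_0)$.

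A *board* has one tile for each name. It is *solvable* if the tiles can be set so that every square of $Z\times Z$ has total load at most 2. It is *narrow* if the relations that give the labels of tile $z$ are narrow.

**Lemma 6.1.** *Solvability of narrow boards is EXP-hard, for a fixed bound on the width.*

**Proof.** Alternating polynomial space equals EXP (Chandra, Kozen, and Stockmeyer 1981). Fix such a machine for an EXP-complete language, with two distinct successors for each nonhalting configuration. As in the usual reduction to linear programming (Dobkin, Lipton, and Reiss 1979), take a variable $x_c\in[0,1]$ for each configuration, with these inequalities:

* $1-x_c\le0$ if $c$ is accepting;
* $x_{c'}+(1-x_c)\le1$ for each successor $c'$ of an existential $c$;
* $x_{c'}+x_{c''}+(1-x_c)\le2$ if $c$ is universal with successors $c',c''$;
* $x_c\le0$ for the initial configuration.

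The first three kinds force $x_c=1$ at every configuration from which the machine accepts, and the indicator of these configurations satisfies them. So the system is solvable iff the machine does not accept.

The literal $1-x_c$ occurs at most twice, and $x_c$ occurs a bounded number of times. Put $x_{c,0}=x_c$, and add a chain of copies with $x_{c,i-1}+(1-x_{c,i})\le1$. Use $x_{c,i}$ for the $i$th positive occurrence in the original system. This preserves solvability. Now each literal occurs at most twice, and no variable occurs twice in one inequality.

Tiles with a label $*$ provide two operations. A tile with $a_1=*$ and $b_0=b_1$ lowers the remaining capacity of one square by 1. A tile with $a_1=*$, or with $b_1=*$, can split one unit of load between two squares that share a coordinate.

Give each variable a tile with four private labels. Give each inequality a private label $e$, and lower the capacity of $(e,e)$ to the right side of that inequality.

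For each literal in the inequality, choose an unused square $(a,b)$ on which the variable's tile puts that literal. Add one tile splitting a unit between $(a,b)$ and $(a,e)$, and another splitting a unit between $(a,e)$ and $(e,e)$. Lower the capacities of $(a,b)$ and $(a,e)$ to 1. The load passed to $(e,e)$ must then be at least the literal, and can equal it. So the board is solvable iff the system is.

Each label and tile can be named by a configuration followed by a tag from a fixed finite set. Unused names get tiles with all labels $*$. Ordering occurrences by name, we can define all the labels by fixed first-order formulas. So the board is narrow. Since EXP is closed under complement, the lemma follows. ∎

### 6.2 Enforcing a board with one bit

Put $p=1/(1024L)$, $p_1=p_2=p$, $p_3=p^3$, and $\omega=p_3^2/16$.

For $j=1,2,3$, let $A_j$ equal each name with probability $p_j$, and equal $*$ otherwise. Let $B_j$ equal a new symbol $\top$ with probability $7/8$, and otherwise be distributed like $A_j$. Write $A=(A_1,A_2,A_3)$ and $B=(B_1,B_2,B_3)$.

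A joint distribution with these marginals is *proper* if the coordinates of $A$ are independent, the coordinates of $B$ are independent, and $A_j$ is independent of $B_j$ for each $j$.

Define two rankings that order the names in opposite directions:

$$\ell_1(z)=z,\qquad \ell_2(z)=L+1-z,\qquad \ell_j(*)=0,\qquad \ell_j(\top)=L+1 .$$

Given settings of the tiles, define a measure $\mu$ on values of $(A,B)$ as the sum of two parts.

* For $j=1,2$ and all values $a$ of $A_j$ and $b$ of $B_j$ with $\ell_j(a)>\ell_j(b)$, put mass $\Pr(A_j=a)\Pr(B_j=b)$ on the point with $A_j=a$, $B_j=b$, and all other coordinates $*$.
* Whenever tile $z$ puts load $x$ on $(a,b)$, put mass $\omega x$ on $A=(z,z,a)$, $B=(z,z,b)$.

The marginals $\mu_A$ and $\mu_B$ do not depend on the settings. Let $f$ and $g$ be their densities with respect to the product distributions of $A$ and of $B$. Both are at most 1, by the following bounds.

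| Value | Mass under $\mu$ is at most | Product probability is at least |
|---|---|---|
| $A$ or $B$ of the form $(z,z,\cdot)$ | $2\omega=p^6/8$ | $p^5/512$ |
| $A$ with one name, in position 1 or 2 | $p/8$ | $p(1-Lp)^2$ |
| $B$ with one name, in position 1 or 2, and two $*$ | $Lp\cdot p/8$ | $p(1-Lp)^2/512$ |
| $B=(*,*,*)$ | $Lp/4$ | $(1-Lp)^3/512$ |

**Lemma 6.2.** *The board is solvable iff there is a distribution of $(A,B,Y)$, with $Y$ a bit, such that $(A,B)$ is proper, $\Pr(Y=1\mid A)=f(A)$, and $\Pr(Y=1\mid B)=g(B)$.*

**Proof.** Suppose that such a distribution exists. For $j=1,2$, put $D_j=\ell_j(A_j)-\ell_j(B_j)$. The expectation of $D_jY$ depends only on the distributions of $(A,Y)$ and $(B,Y)$. Hence

$$\mathbb E\,D_jY=\int D_j\,d\mu=\mathbb E\max(D_j,0).$$

The second equality uses the definition of $\mu$ and the independence of $A_j$ and $B_j$. Since $D_jY\le\max(D_j,0)$ pointwise, $Y=1$ implies $D_1\ge0$ and $D_2\ge0$ almost surely.

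Consider the event $Y=1\wedge B_1=B_2=z$. On it, $A_1$ and $A_2$ are names with $A_1\ge z\ge A_2$. Since $f(A)>0$, they are equal, so both are $z$. This event is therefore contained in $Y=1\wedge A_1=A_2=z$. Both events have probability $2\omega$, so they coincide almost surely.

Restricted to this event, $A_3$ has mass $\omega$ at each of the labels $a_0,a_1$ of tile $z$, and $B_3$ has mass $\omega$ at each of $b_0,b_1$, counted with multiplicity. So their joint measure is $\omega$ times the load of tile $z$ at some setting. The events for different $z$ are disjoint, and each square of $Z\times Z$ has probability $p_3^2/8=2\omega$ under $(A_3,B_3)$. These settings therefore solve the board.

Conversely, form $\mu$ from a solution. We add mass to obtain a proper distribution, with $Y=1$ on $\mu$ and $Y=0$ on the added mass.

Call an event $A_j=a\wedge B_j=b$ *inner* if $a\in Z$ and $b\ne\top$. The measure $\mu$ gives each inner event at most its required probability $\Pr(A_j=a)\Pr(B_j=b)$.

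* For $j=1,2$, it fills the events with $\ell_j(a)>\ell_j(b)$ exactly, and gives mass $2\omega\le p^2/8$ to those with $a=b$.
* For $j=3$ and $b\in Z$, the bound is solvability.
* For $j=3$ and $b=*$, the mass is at most $2\omega L\le p_3(1-Lp_3)/8$.

First, fill each inner event exactly. Place its missing mass at the point where the other coordinates of $A$ are $*$ and the other coordinates of $B$ are $\top$. This point lies in no other inner event. An affected value of $A$ now has mass at most $p_j/8\le p_j(1-Lp)^2$. An affected value of $B$ has mass at most $Lp\Pr(B_j=b)\le(7/8)^2\Pr(B_j=b)$. So no value of $A$ or $B$ exceeds its product probability.

Second, fill each value $A\ne(*,*,*)$ by pairing it with $B=(\top,\top,\top)$. Fill each value $B\ne(\top,\top,\top)$ by pairing it with $A=(*,*,*)$. The total mass is now at most $3Lp+3/8<1$. Put the remainder on $A=(*,*,*)$, $B=(\top,\top,\top)$.

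The second step does not touch any inner event, and it gives $A$ and $B$ their product distributions. The distribution of $(A_j,B_j)$ is correct on inner events and has the correct marginals, so it is correct everywhere. ∎

### 6.3 The network

**Proof of Theorem 3.5.** Membership in EXP follows from Proposition 3.3. For hardness, start with a narrow board.

Represent each $A_j$ and $B_j$ by independent bits: a uniform name, and one or two biased flags that say whether to replace it by $*$ or $\top$.

We next realize $f$ and $g$ by programs of constant width. The values of $A$ fall into a bounded number of narrow cases. In all cases but one kind, $f$ is a constant. The exception is a single name $a$ in position $j\in\{1,2\}$, where

$$f=\frac{1-Lp+Lp\,\vartheta}{8(1-Lp)(1-Lp_3)}$$

and $\vartheta$ is the fraction of names that $\ell_j$ ranks below $a$. Likewise $g$ is constant on a bounded number of narrow cases, except at a single name $b$ in position $j\in\{1,2\}$ with $*$ elsewhere. There

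$$g=\frac{64Lp\,\vartheta}{(1-Lp)(1-Lp_3)},$$

where $\vartheta$ is the fraction of names ranked above $b$.

Both expressions are affine in $\vartheta$ and lie in $[0,1]$ at $\vartheta=0$ and $\vartheta=1$. So each can be realized by comparing with a uniform name and then outputting one of two biased coins. Thus there are blocks $U$ and $U'$, each consisting of a uniform name and a bounded number of coins, and constant-width programs $F$ and $G$, such that

$$\Pr(F(A,U)=1\mid A)=f(A),\qquad\Pr(G(B,U')=1\mid B)=g(B).$$

The network has a fair root $X$ and three deterministic copies $X_1,X_2,X_3$. Every bit of the eight blocks is a child of these copies. It has its intended distribution when its block is *on*, and is 0 otherwise.

* $A_j$ is on iff $X_j=0$.
* $B_j$ is on iff $X_i=1$ for both $i\ne j$.
* $U$ is on iff all three copies are 0.
* $U'$ is on iff all three copies are 1.

Deterministic variables hold the successive states of the two programs. We set $Y=F(A,U)$ if $X=0$, and $Y=G(B,U')$ if $X=1$.

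The moral graph has a path decomposition with bags of constant size. Bag $i$ contains $X$, its copies, $Y$, all flags and coins, the $i$th bit of each name, and the program states before and after layer $i$.

Each bit of a block has one distribution on all the parent settings where it is on. We give it as parents only the copies mentioned in its condition, so that it has exactly one random row. We identify each block with the responses of its random rows.

In any state, the blocks that are on lie within $(A,U)$, within $(B,U')$, or within some $(A_j,B_j)$. Each of these five sets occurs. By Lemma 3.1, a model is e-compatible iff each of the five sets, together with $X$, has its product distribution.

Suppose that an e-compatible model has PN $=0$, and condition on $X=1$. Then $(A,B)$ is proper, and $G(B,U')\le F(A,U)$ almost surely. Both bits have mean equal to the total mass of $\mu$, so they are equal almost surely. By Lemma 6.2 the board is solvable.

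Conversely, suppose that the board is solvable, and draw $(A,B,Y)$ as in Lemma 6.2. Draw the representation of each $A_j$ and $B_j$ independently, from its conditional distribution given the symbol. Draw $U$ conditional on $F(A,U)=Y$, draw $U'$ conditional on $G(B,U')=Y$, and draw $X$ independently. All five sets have their product distributions, so the model is e-compatible. The outcome is the same in both worlds, so PN $=0$.

Thus $\underline{\mathrm{PN}}=0$ iff the board is solvable, and Lemma 6.1 completes the proof. ∎
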